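# On the stability of solution methods for systems of the form $A^\top Ax=A^\top b+c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{m\times n}$ have full column rank, with $n\ge2$. Methods for $A^\top Ax=A^\top b+c$ use $A$ and $A^\top$ in separate operations, with separate rounding errors. For $c=0$, the two errors can be merged into one perturbation of $A$ of comparable size. We show that this fails for $c\neq0$, under relative normwise perturbations of $A$, $b$ and $c$. The loss can be of order $\kappa(A)$, and is no larger when $A$ has full numerical rank. We also show that the structured condition number can be of order $\sigma_1/\sigma_{n-1}$, however small the last singular value $\sigma_n$ is. An explicit floating point example proves that the CGLS$I$ method is neither backward nor forward stable: it can lose about half of the digits on a problem with condition number at most 5. The Householder QR method without pivoting is not backward stable either, but we prove that it is forward stable. We give two remedies. One additional reflection makes the QR method backward stable. When $A$ has full numerical rank, one rough least squares solve turns any solution of the augmented system with small block residuals into a solution with a comparably small backward error.

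**Key words.** Extended normal equations, backward stability, condition number, conjugate gradient method, QR factorization.

**AMS subject classifications.** 65F10, 65F20, 65F35, 65G50.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n\geq 2$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the solution in finite arithmetic of the extended normal equations

$$A^\top Ax=A^\top b+c. \tag{1.1}$$

With $r=b-Ax$, they are equivalent to the augmented system

$$\begin{bmatrix}I&A\\A^\top&0\end{bmatrix}\begin{bmatrix}r\\x\end{bmatrix}=\begin{bmatrix}b\\-c\end{bmatrix}. \tag{1.2}$$

Calandra, Gratton, Riccietti and Vasseur [4], motivated by multilevel and penalty methods in optimization, defined a structured condition number and a backward error for (1.1). They adapted the stable implementation of CGLS [2] to this problem, obtaining the methods CGLS$I$ and CGLS$\epsilon$. In their experiments, these methods are almost as accurate as direct methods regarded as backward stable.

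The structured theory perturbs $A$ by the same matrix wherever it occurs. Rounding error analysis naturally gives something weaker, namely that a computed pair $(d,y)$ satisfies

$$\begin{bmatrix}I&A+E_1\\(A+E_2)^\top&0\end{bmatrix}\begin{bmatrix}d\\y\end{bmatrix}=\begin{bmatrix}b+f\\-(c+g)\end{bmatrix} \tag{1.3}$$

with $E_1\ne E_2$. This is the form of the classical result for the QR method [1], [6, Ch. 20]. See also [3] for orthogonal factorization methods applied to (1.2).

For least squares the distinction is harmless. A lemma of Kiełbasiński and Schwetlick [8], [6, Ch. 20] states that if $c=g=0$ in (1.3), then $y$ minimizes $\|b+f-(A+E)y\|$ for some $E$ with $\|E\|_F^2\le\|E_1\|_F^2+\|E_2\|_F^2$. This leads to the following question.

*Can the two perturbations still be merged when $c\ne0$? If not, are the methods for (1.1) actually stable?*

To our knowledge, this question has not been addressed. The closest work is that of Sun [10] on structured backward errors for KKT systems. There both blocks of the solution are prescribed, whereas in (1.1) the residual may be chosen freely. It is this freedom that makes the lemma true for $c=0$.

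The answer rests on an identity that does not involve $A$. Multiplying $A^\top r=-c$ by $x^\top$ gives

$$r^\top(b-r)+c^\top x=0. \tag{1.4}$$

Every perturbation of $A$ alone preserves (1.4), but a pair $E_1\neq E_2$ need not.

**Contributions.** All results refer to relative normwise perturbations.

- We determine the condition number of (1.1) within a factor 2. Its least value over $b$ and $c$ is of order $\sigma_1/\sigma_{n-1}$ (Theorem 2.1 and Corollary 2.2).
- We show that violation of (1.4) is the only obstacle to merging $E_1$ and $E_2$. If the perturbations in (1.3) have relative size $\omega\le1/(11\kappa(A))$, the backward error is at most $19\kappa(A)\omega$. The factor $\kappa(A)$ is attained up to a constant (Theorems 2.4, 2.6 and 3.1).
- We prove that CGLS$I$ is neither backward nor forward stable. The same holds for CGLS$\epsilon$ when $\epsilon$ is a sufficiently small power of two. The QR method without pivoting is forward stable but not backward stable (Theorems 3.1–3.3).
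- We give a direct method that is backward stable whenever it runs to completion. We also give a correction step for iterative methods, valid when the block residuals have relative size at most $1/(400\kappa(A))$ (Theorems 4.1 and 4.3).

**Structure.** Section 2 contains the perturbation theory. Section 3 analyses the existing methods in finite arithmetic, and section 4 presents the two remedies. Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The singular triplets of $A$ satisfy $Av_i=\sigma_iw_i$, with $\sigma_1\ge\dots\ge\sigma_n>0$. We set $\kappa=\kappa(A)=\sigma_1/\sigma_n$ and $P=AA^\dagger$. The exact solution $x$ is assumed nonzero whenever we divide by its norm. A perturbation of $(A,b,c)$ is measured by

$$\|(E,f,g)\|_{\rm rel}^2=\frac{\|E\|_F^2}{\|A\|^2}+\frac{\|f\|^2}{\|b\|^2}+\frac{\|g\|^2}{\|c\|^2},$$

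and a zero $b$ or $c$ is not perturbed. Up to normalization, this is the weighted norm of [4] with scale invariant weights. In the examples of section 3, $\|A\|_F$, $\|b\|$ and $\|c\|$ agree within a factor 3, so the instabilities also hold in the unweighted norm.

Arithmetic is binary with unit roundoff $u$. Each operation is rounded to nearest separately, and there is no overflow or underflow. We set $\gamma_k=ku/(1-ku)$. The symbol $\tilde u$ denotes $u$ times a polynomial in $m$ and $n$ that does not depend on $u$ or on the data. It may change between occurrences and is assumed small.

## 2. Conditioning of the problem and error analysis

In this section we first estimate the condition number of (1.1). We then study the forward and backward errors of a vector that satisfies (1.3).

### 2.1. Conditioning of the problem

The derivative of the map $F:(A,b,c)\mapsto x$ is [4, §3.1]

$$F'(E,f,g)=(A^\top A)^{-1}(E^\top r+g)+A^\dagger(f-Ex).$$

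The relative condition number $\chi$ is the maximum of $\|F'(E,f,g)\|/\|x\|$ over $\|(E,f,g)\|_{\rm rel}\le1$.

**Theorem 2.1.** *Let $S=rv_n^\top-\sigma_nw_nx^\top$ and*

$$\chi_1^2=\frac{\sigma_1^2\|S\|_F^2+\sigma_n^2\|b\|^2+\|c\|^2}{\sigma_n^4\|x\|^2},\qquad \chi_2^2=\frac{\sigma_1^2}{\sigma_{n-1}^2}\left(1+\frac{\|r\|^2}{\sigma_{n-1}^2\|x\|^2}\right).$$

*Then $\max(\chi_1,\chi_2)\le\chi\le2\max(\chi_1,\chi_2)$.*

*Proof.* As in [4, Theorem 3.3], we pass to the adjoint. For $z\in\mathbb R^n$,

$$(A^\top Az)^\top F'(E,f,g)=\operatorname{tr}\big(E^\top(rz^\top-Azx^\top)\big)+(Az)^\top f+z^\top g.$$

Hence $\chi\|x\|=\max_{z\ne0}N(z)/\|A^\top Az\|$, where $N$ is the seminorm given by

$$N(z)^2=\sigma_1^2\|rz^\top-Azx^\top\|_F^2+\|b\|^2\|Az\|^2+\|c\|^2\|z\|^2.$$

The choice $z=v_n$ gives $\chi\ge\chi_1$. Next, take a nonzero $z\in\operatorname{span}(v_{n-1},v_n)$ orthogonal to $x$. Then

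$$\|rz^\top-Azx^\top\|_F^2=\|r\|^2\|z\|^2+\|Az\|^2\|x\|^2$$

and $\|A^\top Az\|\le\sigma_{n-1}\|Az\|\le\sigma_{n-1}^2\|z\|$. This gives $\chi\ge\chi_2$.

For $z'\perp v_n$ the last two inequalities are reversed, so that

$$N(z')^2\le(2\chi_2^2+\chi_1^2)\|x\|^2\|A^\top Az'\|^2.$$

Writing $z=\alpha v_n+z'$ and using the triangle and Cauchy–Schwarz inequalities, we obtain $\chi^2\le2\chi_1^2+2\chi_2^2$. ∎

**Corollary 2.2.** *For all $b$ and $c$, $\chi\ge\sigma_1/\sigma_{n-1}$. For $b=2\sigma_nw_n$ and $c=-\sigma_n^2v_n$, we have $\chi\le4\sigma_1/\sigma_{n-1}$.*

*Proof.* The first claim follows from $\chi\ge\chi_2$. For the given data, $x=v_n$, $r=\sigma_nw_n$ and $S=0$. Thus $\chi_1^2=5$ and $\chi_2^2\le2\sigma_1^2/\sigma_{n-1}^2$, and we apply $\chi^2\le2\chi_1^2+2\chi_2^2$. ∎

Nothing similar happens for least squares. If $c=0$, then $w_n^\top r=0$, so $\|S\|_F\ge\sigma_n\|x\|$ and $\chi\ge\kappa$.

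### 2.2. Forward error analysis

The next lemma shows that only one entry of $E_1-E_2$, in the singular bases of $A$, can cause an excessive forward error.

**Lemma 2.3.** *Assume (1.3), with $\|(E_i,f,g)\|_{\rm rel}\le\omega$ for $i=1,2$ and $\omega\kappa\le1/4$. Let $G=E_1-E_2$. Then*

$$\frac{\|y-x\|}{\|x\|}\le8\omega\chi+24(\omega\kappa)^2+\frac{|w_n^\top Gv_n|}{\sigma_n}.$$

*Proof.* Set $\delta x=y-x$, $\delta r=d-r$, $p=f-E_1y$ and $q=g+E_2^\top d$. Subtracting (1.2) from (1.3) and solving gives

$$\delta x=A^\dagger p+(A^\top A)^{-1}q,\qquad \delta r=(I-P)p-(A^\dagger)^\top q.$$

Let $t=\omega\kappa$, $D=\|\delta r\|+\sigma_n\|\delta x\|$ and $W=\|r\|+\sigma_n\|x\|$. Since $\|b\|\le\|r\|+\|A\|\|x\|$ and $\|c\|\le\|A\|\|r\|$, we have

$$D\le2\|p\|+2\|q\|/\sigma_n\le2t(3W+D).$$

Therefore $D\le12tW$. We now write

$$\delta x=F'(E_2,f,g)-A^\dagger Gx+\big[(A^\top A)^{-1}E_2^\top\delta r-A^\dagger E_1\delta x\big].$$

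The first term has norm at most $\omega\chi\|x\|$.

Theorem 2.1 gives $\|S\|_F\le\sigma_n\chi\|x\|/\kappa$. As $\|r\|\le\|S\|_F+\sigma_n\|x\|$, the bracket has norm at most

$$tD/\sigma_n\le12t^2(2+\chi/\kappa)\|x\|\le(24t^2+3\omega\chi)\|x\|.$$

For the middle term, let $x_\perp=(I-v_nv_n^\top)x$. From $S(I-v_nv_n^\top)=-\sigma_nw_nx_\perp^\top$ we get $\|x_\perp\|\le\chi\|x\|/\kappa$. Hence $\|A^\dagger Gx_\perp\|\le2\omega\chi\|x\|$. Finally, by Corollary 2.2,

$$\|A^\dagger Gv_n\|\le\frac{|w_n^\top Gv_n|}{\sigma_n}+\frac{\|G\|}{\sigma_{n-1}}\le\frac{|w_n^\top Gv_n|}{\sigma_n}+2\omega\chi.$$

Adding the bounds gives the result. ∎

Let $\eta(y)$ be the backward error of $y$, that is, the least $\|(E,f,g)\|_{\rm rel}$ for which $y$ solves (1.1) with data $(A+E,b+f,c+g)$. A method with output $\hat x$ is *backward stable* if $\eta(\hat x)\le\tilde u$. It is *forward stable* if

$$\frac{\|\hat x-x\|}{\|x\|}\le\tilde u\chi+(\tilde u\kappa)^2\quad\text{whenever }\tilde u\kappa\le1/4. \tag{2.1}$$

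By Lemma 2.3 with $G=0$, backward stability implies forward stability. The quadratic term is needed for this implication. Indeed, for the data of Corollary 2.2, replacing $\sigma_n$ by $(1+t)\sigma_n$ in $A$ multiplies $x$ by $1-t^2/(1+t)^2$.

### 2.3. Backward error analysis

With a pair $(d,y)\in\mathbb R^m\times\mathbb R^n$ we associate three residuals and three scales:

$$\begin{aligned}
\rho_1&=b-d-Ay, & a_1&=\|A\|\|y\|+\|b\|,\\
\rho_2&=A^\top d+c, & a_2&=\|A\|\|d\|+\|c\|,\\
\rho_3&=d^\top(b-d)+c^\top y,\qquad & a_3&=\|b\|\|d\|+\|c\|\|y\|.
\end{aligned}$$

They satisfy

$$\rho_3=d^\top\rho_1+y^\top\rho_2. \tag{2.2}$$

We say that the pair *passes test $i$ at level $\omega$* if $\|\rho_i\|\le\omega a_i$. By the Rigal–Gaches theorem [9], tests 1 and 2 hold exactly when (1.3) holds with $\|E_i\|_F\le\omega\|A\|$, $\|f\|\le\omega\|b\|$ and $\|g\|\le\omega\|c\|$. Test 3 is what must be added to obtain $E_1=E_2$.

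**Theorem 2.4.** *If $\eta(y)\le\omega$, then some pair $(d,y)$ passes the three tests at level $\omega$. Conversely, if a pair $(d,y)$ passes the three tests at level $\omega$, then $\eta(y)\le\sqrt7\,\omega$.*

*Proof.* The vector $y$ solves the perturbed problem with residual $d$ if and only if

$$Ey-f=\rho_1,\qquad E^\top d+g=-\rho_2. \tag{2.3}$$

These equations and (2.2) imply $\rho_3=-d^\top f-y^\top g$. The first assertion follows.

For the converse, if $d=0$ or $y=0$, then $E$ occurs in at most one of the equations (2.3), and the Rigal–Gaches theorem applies. Otherwise, let $\bar d=d/\|d\|$ and $\bar y=y/\|y\|$, and write

$$\rho_1=\alpha_1\bar d+\rho_1^\perp,\qquad\rho_2=\alpha_2\bar y+\rho_2^\perp,$$

with $\rho_1^\perp\perp d$ and $\rho_2^\perp\perp y$. Consider the three intervals of real numbers $t$ defined by

$$|t|\le\omega\|A\|,\qquad \Big|t-\frac{\alpha_1}{\|y\|}\Big|\le\omega\frac{\|b\|}{\|y\|},\qquad \Big|t+\frac{\alpha_2}{\|d\|}\Big|\le\omega\frac{\|c\|}{\|d\|}.$$

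By tests 1 and 2, the first interval meets each of the other two. Since $\rho_3=\alpha_1\|d\|+\alpha_2\|y\|$, test 3 shows that the last two also meet. Intervals that meet pairwise have a common point $t$. Following the two-sided construction of [7], we set

$$E=t\,\bar d\bar y^\top+\frac{\|A\|}{a_1}\rho_1^\perp\bar y^\top-\frac{\|A\|}{a_2}\bar d(\rho_2^\perp)^\top,$$

$$f=(t\|y\|-\alpha_1)\bar d-\frac{\|b\|}{a_1}\rho_1^\perp,\qquad g=-(t\|d\|+\alpha_2)\bar y-\frac{\|c\|}{a_2}\rho_2^\perp.$$

Then (2.3) holds. In each formula the terms are mutually orthogonal, and each of the seven terms has relative size at most $\omega$. ∎

The scalar identity also gives a lower bound that is independent of $A$.

**Lemma 2.5.** *If $b\ne0$, then for every $y$,*

$$\eta(y)\ge\frac{-(\|b\|^2+4c^\top y)}{3\|b\|^2+4\|c\|\|y\|}.$$

*The bound remains valid if $A$ may be changed arbitrarily at no cost.*

*Proof.* Suppose that $y$ solves (1.1) with some matrix and with the vectors $b'=b+f$ and $c'=c+g$. Let $d$ be the residual of that problem. By (1.4),

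$$\|b'\|^2+4c'^\top y=\|b'-2d\|^2\ge0.$$

If $\|f\|\le\omega\|b\|$ and $\|g\|\le\omega\|c\|$ with $\omega\le1$, the left-hand side is at most $\|b\|^2+4c^\top y+\omega(3\|b\|^2+4\|c\|\|y\|)$. If $\omega>1$ there is nothing to prove, because the stated quotient is at most 1. ∎

We now bound what can be lost when only the first two tests hold.

**Theorem 2.6.** *Let $(d,y)$ pass tests 1 and 2 at a level $\omega\le1/(11\kappa)$. Then*

$$\|c\|\le2\|A\|\|d\|,\quad \|\rho_2\|\le3\omega\|A\|\|d\|,\quad |\rho_3|\le7\omega\kappa a_3,\quad \|d\|^2\le2a_3, \tag{2.4}$$

*and $\eta(y)\le19\kappa\omega$.*

*Proof.* The first two bounds follow from $\|c\|\le\|A\|\|d\|+\omega a_2$. Let $Z=\sigma_n\|d\|\|y\|$. By (2.2), $|\rho_3|\le\omega(2\kappa Z+a_3)$, and the definition of $\rho_3$ gives $\|d\|^2\le a_3+|\rho_3|$. Since $\sigma_n\|y\|\le\|Ay\|\le\|b\|+\|d\|+\omega a_1$, we obtain

$$Z\le2a_3+|\rho_3|+\omega(\kappa Z+a_3)\le(2+2\omega)a_3+3\omega\kappa Z.$$

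Thus $Z\le3a_3$, which gives the last two bounds in (2.4). Theorem 2.4 then yields $\eta(y)\le7\sqrt7\,\kappa\omega\le19\kappa\omega$. ∎

Theorem 3.1 will show that the factor $\kappa$ cannot be removed. It disappears, however, in three common situations.

**Lemma 2.7.** *Let $(d,y)$ pass tests 1 and 2 at a level $\omega\le1/(100\kappa)$. Then $\eta(y)\le130\omega$ if any of the following holds:*

$$\text{(i) }\|b\|\ge\|A\|\|y\|;\qquad\text{(ii) }\|d\|\le\tfrac12\sigma_n\|y\|;\qquad\text{(iii) }\|Pd\|^2\le\tfrac12\|d\|^2.$$

*Proof.* In case (i), (2.2) gives $|\rho_3|\le3\omega a_3$. If $d=0$, then $c=0$ by (2.4), and so $\rho_3=0$. In both situations Theorem 2.4 applies. We may therefore assume that $d\ne0$ and that (i) fails. Then

$$\|\rho_1\|\le2\omega\|A\|\|y\|\le\sigma_n\|y\|/50,\qquad |\rho_3|\le5\omega\|A\|\|d\|\|y\|.$$

Replacing $d$ by $d+\tau s$, with $\|s\|=1$, changes $\rho_3$ into

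$$\rho_3+\ell\tau-\tau^2,\qquad \ell=s^\top(Ay-d+\rho_1).$$

We claim that $s$ can be chosen so that

$$3|\ell|\ge\max\big(2\|d\|,\ \sigma_n\|y\|,\ \|A^\top s\|\|y\|\big). \tag{2.5}$$

In case (ii), take $s$ in the direction of $(A^\dagger)^\top y$. Then $L:=s^\top Ay=\|A^\top s\|\|y\|\ge\sigma_n\|y\|\ge2\|d\|$, and $\ell\ge(1-\frac12-\frac1{50})L\geq L/3$. If (iii) holds and (ii) fails, take $s$ in the direction of $(I-P)d$. Then $A^\top s=0$ and $|\ell|\ge(2^{-1/2}-\frac1{25})\|d\|\ge\frac23\|d\|$. This proves (2.5).

It follows that $\ell^2\ge\frac29\sigma_n\|d\|\|y\|\ge4|\rho_3|$. The quadratic therefore has a real root with $|\tau|\le2|\rho_3|/|\ell|$. By (2.5), this root satisfies

$$|\tau|\le15\omega\|A\|\|y\|,\qquad|\tau|\le30\omega\kappa\|d\|\le0.3\|d\|,\qquad|\tau|\|A^\top s\|\le30\omega\|A\|\|d\|.$$

Let $d'=d+\tau s$. The first residual of $(d',y)$ has norm at most $17\omega\|A\|\|y\|$. The second has norm at most $33\omega\|A\|\|d\|\le48\omega\|A\|\|d'\|$, and the third is zero. Theorem 2.4 gives $\eta(y)\le48\sqrt7\,\omega\le130\omega$. ∎

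## 3. Existing methods in finite arithmetic

In this section we show that the loss described above occurs with actual rounding errors. Let $K$ be a power of two with $16\le K\le1/(4u)$, and set

$$j=uK^2/4\le K/16.$$

We use two facts.

- **(F1)** Every integer combination of $K^2$, $K$ and $Kj$ of modulus at most $4K^2$ is a floating point number. Indeed, these three numbers are multiples of $4uK^2$. Dividing by $K$ shows that $K+1$, $K-j$ and $2K-j$ are also floating point numbers.
- **(F2)** If $M$ is a floating point number with $|M|>K^2/2$, then $\mathrm{fl}(M\pm j)=M$. Indeed, the neighbours of $M$ are at distance at least $uK^2=4j$.

### 3.1. CGLS$I$ and CGLS$\epsilon$

Started at $x_0=0$, CGLS$I$ [4, §5.2] sets $d_0=b$ and $p_1=r_0=A^\top d_0+c$, and then iterates

$$t_k=Ap_k,\quad\alpha_k=\frac{r_{k-1}^\top r_{k-1}}{t_k^\top t_k},\quad x_k=x_{k-1}+\alpha_kp_k,\quad d_k=d_{k-1}-\alpha_kt_k,$$

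$$r_k=A^\top d_k+c,\qquad p_{k+1}=r_k+\frac{r_k^\top r_k}{r_{k-1}^\top r_{k-1}}\,p_k.$$

CGLS$\epsilon$ [4, §5.1] is the same iteration without the term $c$, after the row $\epsilon c^\top$ has been appended to $A$ and the entry $1/\epsilon$ to $b$.

**Theorem 3.1.** *Let $h=(1,-1)^\top$ and*

$$A=\begin{bmatrix}K+1&K\\K&K+1\end{bmatrix},\qquad b=(2K-j)h,\qquad c=-Kh,$$

*so that $\kappa=2K+1$. Started at zero, CGLS$I$ terminates after one step with a computed residual exactly equal to zero. Its output satisfies*

$$\eta(\hat x)\ge\frac{u\kappa}{40},\qquad\frac{\|\hat x-x\|}{\|x\|}\ge\frac{u\kappa}{9}.$$

*The same holds for CGLS$\epsilon$ if $\epsilon$ is a power of two with $4\epsilon^2K^2<u$. If $uK^2\le1$, the condition number satisfies $\chi\le5$.*

*Proof.* Since $Ah=h$, we have $x=(K-j)h$ and $r=Kh$. By (F1) and (F2),

$$\mathrm{fl}\big((K+1)(2K-j)\big)=2K^2+2K-Kj,\qquad\mathrm{fl}\big((K+1)(K-j)\big)=K^2+K-Kj.$$

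All other operations in the first step of CGLS$I$ are exact by (F1), in any order of summation. The computed quantities are

$$r_0=p_1=t_1=Kh,\quad\alpha_1=1,\quad x_1=Kh,\quad d_1=(K-j)h,\quad r_1=0.$$

In CGLS$\epsilon$, the appended row contributes exactly $c$ to $r_0$. The vector $t_1$ has the additional entry $-2\epsilon K^2$. Its square is less than $uK^2$ and is lost when $t_1^\top t_1$ is formed. The last entry of $d_1$ is $\mathrm{fl}((1+2\epsilon^2K^2)/\epsilon)=1/\epsilon$. Hence we again obtain $x_1=Kh$ and $r_1=0$.

The forward error is $j/(K-j)\ge uK/4$. Lemma 2.5 gives

$$\eta(\hat x)\ge\frac{8Kj-2j^2}{32K^2}\ge\frac{7uK}{128}.$$

Both stated bounds follow from $K\ge16\kappa/33$.

Finally, $\sigma_2=1$ and $\|S\|_F=\sqrt2\,j$. If $uK^2\le1$, then $j\le1/4$, and

$$\chi_1^2=\frac{(2K+1)^2j^2+(2K-j)^2+K^2}{(K-j)^2}\le6,\qquad\chi_2^2\le2.$$

Theorem 2.1 gives $\chi\le5$. ∎

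For $K$ of order $u^{-1/2}$, the bound (2.1) is of order $u$, whereas both errors are at least of order $u^{1/2}$. The methods are therefore neither forward nor backward stable. In IEEE double precision with $K=2^{26}$, the solution is $(2^{26}-\frac18)h$ and CGLS$I$ returns $2^{26}h$. The relative error is about $1.9\cdot10^{-9}$.

The pair $(d_1,x_1)$ has $\rho_1=0$ and $\rho_2=-jh$, so it passes tests 1 and 2 at level $u/4$. This shows that Theorem 2.6 is sharp up to a constant. Moreover, both block residuals evaluate to zero in working precision, so neither restarting nor iterative refinement in that precision changes $x_1$.

### 3.2. The QR method

Let $A=Q_1R$ be a Householder QR factorization without pivoting, with $Q_1\in\mathbb R^{m\times n}$. As in LAPACK, no reflection is applied to a column that is already reduced. The QR method [1] computes

$$b_1=Q_1^\top b,\qquad R^\top z=c,\qquad R\hat x=b_1+z. \tag{3.1}$$

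**Theorem 3.2.** *Let*

$$A=\begin{bmatrix}1&K&K\\0&K&K\\0&0&1\end{bmatrix},\qquad b=-2K\begin{bmatrix}1\\-1\\1\end{bmatrix},\qquad c=\begin{bmatrix}K\\-j\\K\end{bmatrix}.$$

*Then $\kappa\ge K$, and the output of (3.1) satisfies $\eta(\hat x)\ge u\kappa/210$. Hence the method is not backward stable.*

*Proof.* Here $Q_1=I$ and $R=A$. By (F1) and (F2), the only rounding error is $\mathrm{fl}(-j-K^2)=-K^2$, in the forward substitution. We obtain

$$z=K(1,-1,1)^\top,\qquad\hat x=(-2K,\,K+1,\,-K)^\top.$$

Thus $\|b\|^2=12K^2$ and $c^\top\hat x=-3K^2-j(K+1)$. Also $\|c\|\le1.5K$ and $\|\hat x\|\le2.5K$. Lemma 2.5 gives

$$\eta(\hat x)\ge\frac{4jK}{51K^2}=\frac{uK}{51}.$$

The rows of $A^{-1}$ are $(1,-1,0)$, $(0,1/K,-1)$ and $(0,0,1)$. Hence $K\le\kappa\le\|A\|_F\|A^{-1}\|_F\le4.1K$, which completes the proof. ∎

The variant used in [4], which forms $A^\top b+c$ and solves with $R^\top R$, returns the same vector on this example.

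For the positive results we need the following standard facts [6, Lemmas 19.1–19.3, Theorems 19.4 and 8.5].

- Applying a computed reflection to a vector $v$ gives $H(v+\delta v)$, where $H$ is the exact reflection and $\|\delta v\|\le\tilde u\|v\|$.
- The computed $R$ and $b_1$ satisfy $A+E_0=Q_1R$ and $b_1=Q_1^\top(b+f_0)$. Here $Q_1$ has exactly orthonormal columns and $\|(E_0,f_0,0)\|_{\rm rel}\le\tilde u$.
- Substitution with a triangular matrix $R$ solves exactly a system with matrix $R+\Delta$, where $|\Delta|\le\gamma_n|R|$ componentwise.

**Theorem 3.3.** *The QR method (3.1) is forward stable in the sense of (2.1).*

*Proof.* We move the rounding errors of the sum $b_1+z$ into the rows of $R$. The two substitutions then give

$$(R+\Delta_2)^\top\big((R+\Delta_1)\hat x-b_1\big)=c,\qquad|\Delta_i|\le\gamma_{n+1}|R|. \tag{3.2}$$

Hence $y=\hat x$ satisfies (1.3) for some $d$, with $E_i=E_0+Q_1\Delta_i$, $f=f_0$ and $g=0$. Let $\omega=\tilde u$ bound $\|(E_i,f_0,0)\|_{\rm rel}$ for $i=0,1,2$, and assume $\omega\kappa\le1/4$. By Lemma 2.3, it remains to bound $|w_n^\top Gv_n|/\sigma_n$ for $G=E_1-E_2$.

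We have $G=(A+E_0)X$, where $X=R^{-1}(\Delta_1-\Delta_2)$. Both factors of $X$ are upper triangular, so $X_{ii}=(\Delta_1-\Delta_2)_{ii}/R_{ii}$ and

$$|\operatorname{tr}X|\le2n\gamma_{n+1},$$

whatever the conditioning of $R$. Moreover, $\|R^{-1}\|\le4/(3\sigma_n)$, so $\|X\|_F\le\frac83\omega\kappa$. Since $A^\dagger G=X+A^\dagger E_0X$, we obtain

$$|\operatorname{tr}(A^\dagger G)|\le2n\gamma_{n+1}+3(\omega\kappa)^2.$$

On the other hand, $\operatorname{tr}(A^\dagger G)=\sum_{i=1}^nw_i^\top Gv_i/\sigma_i$. By Corollary 2.2, the terms with $i<n$ contribute at most $\sqrt n\,\|G\|_F/\sigma_{n-1}\le2\sqrt n\,\omega\chi$. This bounds the term $i=n$, and Lemma 2.3 gives

$$\frac{\|\hat x-x\|}{\|x\|}\le(8+2\sqrt n)\,\omega\chi+2n\gamma_{n+1}+27(\omega\kappa)^2.$$

As $\chi\ge1$, this is of the form (2.1). ∎

## 4. Proposed solution methods

In this section we restore backward stability, first for the direct method and then for iterative methods.

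### 4.1. QR$c$

The instability of (3.1) comes from solving twice with $R$. If $c$ is a multiple of the last canonical vector $e_n$, the first solve reduces to one division. One reflection brings us to this case. The same orthogonal step is used to eliminate constraints in the null space method [5].

**Algorithm 4.1 (QR$c$).**

1. Compute a Householder matrix $H$ with $Hc=\xi e_n$. If $c=0$, take $H=I$ and $\xi=0$.
2. Compute the Householder factorization $AH=Q_1R$ and $b_1=Q_1^\top b$.
3. Solve $Rz=b_1+(\xi/R_{nn})e_n$ by back substitution.
4. Return $\hat x=Hz$.

The additional cost over (3.1) is $O(mn)$ operations.

**Theorem 4.1.** *If the computed factor $R$ is nonsingular, the output of Algorithm 4.1 satisfies $\eta(\hat x)\le\tilde u$. No restriction on $\kappa$ is needed.*

*Proof.* Let $H$ be the exact reflection. By the facts recalled in section 3.2, and because $|\xi|$ is the computed norm of $c$, we have

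$$(A+E_0)H=Q_1R,\qquad b_1=Q_1^\top(b+f_0),\qquad\xi e_n=(1+\theta_1)Hc,$$

with $\|(E_0,f_0,0)\|_{\rm rel}\le\tilde u$ and $|\theta_1|\le\tilde u$. Step 3 gives

$$(R+\Delta)z-b_1=(1+\theta_2)\frac{\xi}{R_{nn}}e_n,\qquad|\Delta|\le\gamma_{n+1}|R|,\quad|\theta_2|\le u.$$

Since $(R+\Delta)^\top e_n=(R_{nn}+\Delta_{nn})e_n$, it follows that

$$(R+\Delta)^\top\big((R+\Delta)z-b_1\big)=(1+\theta_3)Hc,\qquad|\theta_3|\le\tilde u.$$

Thus $Hz$ solves (1.1) exactly for the data

$$A'=Q_1(R+\Delta)H,\qquad b'=b+f_0,\qquad c'=(1+\theta_3)c.$$

Step 4 gives $\hat x=(I+Y)Hz$ with $\|Y\|\le\tilde u$. Hence $\hat x$ solves (1.1) exactly for the data

$$\big(A'(I+Y)^{-1},\ b',\ (I+Y)^{-\top}c'\big).$$

These are within relative distance $\tilde u$ of $(A,b,c)$. ∎

*Remark 4.2.* The same change of variables, applied to (3.2), bounds the backward error of (3.1) by $\tilde u\,\|\,|R^{-1}||R|\,\|$ when this quantity is small. With column pivoting, the last factor is bounded independently of $\kappa$, but the general bound is exponential in $n$ [6, Lemma 8.6]. The bound in Theorem 4.1 is polynomial.

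### 4.2. A correction step for iterative methods

Suppose that some method has produced a pair $(d,y)$ that passes tests 1 and 2. For CGLS$I$, the candidate is $(d_k,x_k)$. We keep $d$ and move $y$ onto the hyperplane $\rho_3=0$, along a direction that preserves test 1.

**Algorithm 4.2 (Correction).**

1. Compute an approximate solution $p$ of $\min_p\|d-Ap\|$ such that $\|Ap-Pd\|\le\|d\|/10$.
2. Compute $\beta=-c^\top p$. If $\beta\le d^\top d/4$, return $\hat x=y$.
3. Compute $\rho_3=d^\top(b-d)+c^\top y$ and return $\hat x=y+(\rho_3/\beta)\,p$.

Step 1 is an ordinary least squares problem whose initial error has to be reduced only tenfold. The other steps cost $O(m+n)$ operations and do not involve $A$.

**Theorem 4.3.** *Let $(d,y)$ be a floating point pair that passes tests 1 and 2 at a level $\omega$ with*

$$\gamma_{m+n+2}\le\omega\le\frac1{400\kappa}.$$

*Let $p$ be any floating point vector that satisfies the condition in step 1. If steps 2 and 3 are carried out in working precision, then $\eta(\hat x)\le160\,\omega$.*

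*Proof.* Denote the computed scalars by $\hat\beta$ and $\hat\rho_3$. We use (2.4) throughout. We have $\sigma_n\|p\|\le\|Ap\|\le1.1\|d\|$, together with

$$-c^\top p=d^\top Ap-\rho_2^\top p,\qquad|\hat\beta+c^\top p|\le\omega\|c\|\|p\|.$$

Therefore

$$\big|\hat\beta-\|Pd\|^2\big|\le(0.1+5.5\,\omega\kappa)\|d\|^2\le0.12\|d\|^2.$$

The computed threshold in step 2 lies between $0.249\|d\|^2$ and $0.251\|d\|^2$. If the algorithm stops there, then $\|Pd\|^2\le\|d\|^2/2$, and Lemma 2.7 gives the result.

Otherwise $d\ne0$ and $\hat\beta\ge0.249\|d\|^2$. Relation (2.2) gives $|\rho_3|\le4\omega a_1\|d\|$. The error bound for inner products gives

$$|\hat\rho_3-\rho_3|\le\omega(a_3+\|d\|^2)\le3\omega a_3\le6\omega a_1\|d\|.$$

Hence $\tau=\mathrm{fl}(\hat\rho_3/\hat\beta)$ satisfies $|\tau|\le41\omega a_1/\|d\|$. Using $\|c\|a_1\le2\|A\|a_3$, we deduce that

$$\|\tau Ap\|\le46\omega a_1,\qquad\|A\|\|\tau p\|\le46\omega\kappa a_1\le\frac{a_1}8,\qquad\|c\|\|\tau p\|\le\frac{a_3}4.$$

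The output is $\hat x=y+\tau p+\zeta$, with $\|\zeta\|\le\gamma_2(\|y\|+\|\tau p\|)$. Thus $\|A\|\|\zeta\|\le2\omega a_1$ and $\|c\|\|\zeta\|\le2\omega a_3$.

We mark with a plus sign the quantities associated with the pair $(d,\hat x)$. The bounds above give $a_1^+\ge0.87a_1$ and $a_3^+\ge0.7a_3$. Test 2 is unchanged. For test 1,

$$\|\rho_1^+\|\le(1+46+2)\,\omega a_1\le57\,\omega a_1^+.$$

For test 3, we write

$$\rho_3^+=(\rho_3-\hat\rho_3)+(\hat\rho_3-\tau\hat\beta)+\tau(\hat\beta+c^\top p)+c^\top\zeta.$$

The four terms are bounded by $3\omega a_3$, $u|\hat\rho_3|$, $\omega a_3/4$ and $2\omega a_3$, respectively. Since $|\hat\rho_3|\le10\omega\kappa a_3\le a_3/40$, we obtain

$$|\rho_3^+|\le6\omega a_3\le9\omega a_3^+.$$

The pair $(d,\hat x)$ therefore passes all three tests at level $57\omega$. Theorem 2.4 gives $\eta(\hat x)\le57\sqrt7\,\omega\le160\,\omega$. ∎

In the example of Theorem 3.1 we may take $p=d_1$. Then $\beta=2K(K-j)$ and $\rho_3=-2Kj$, and the formula in step 3 gives the true solution $(K-j)h$.

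Theorem 4.3 does not assert that CGLS$I$ always reaches a pair that passes tests 1 and 2. These tests can be checked, up to terms of order $\tilde u$, with one product by $A$ and one by $A^\top$.

## 5. Conclusions

We have asked whether the equivalence between one and two perturbations of $A$, valid for least squares, extends to (1.1). Under relative normwise perturbations it does not, with the following consequences.

- Problem (1.1) can be well conditioned when $A$ is arbitrarily ill conditioned. Its condition number can escape the last singular value, but never the last two.
- Small block residuals in the augmented system do not certify a small backward error. Adding the scalar test based on (1.4) does.
- CGLS$I$, and CGLS$\epsilon$ for a sufficiently small power of two $\epsilon$, are neither backward nor forward stable. The QR method without pivoting is forward stable but not backward stable. These are worst-case statements, and Lemma 2.7 describes broad classes of problems on which the two block tests suffice.
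- One reflection makes the QR method backward stable. Under the assumptions of Theorem 4.3, one rough least squares solve makes the backward error of an iterative solution comparable to its block residuals.
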